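# When Nearest-Neighbor Counts Estimate the Posterior Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wisler, Berisha, Spanias and Hero estimate the density of the class posterior by the histogram of label counts in the $k$-nearest-neighbor neighborhoods of $N$ points. They state that this works whenever $k\to\infty$ and $k/N\to0$. We determine when it is $L^1$ consistent within that range, for feature densities on $\mathbb R^d$ that are continuous almost surely. Suppose first that the posterior is almost surely differentiable with nonzero gradient. Then the histogram is always consistent for $d\ge2$, but on the line it is consistent if and only if $k=o(N^{2/3})$. At this threshold its heights converge, in an integrated Wasserstein sense, to sums of local times of a Gaussian process. Above it they converge to sums of exponential variables, and for monotone posteriors the expected error tends to $2/e$. For the class of $\alpha$-Hölder posteriors with $\alpha<1$, the exact condition in every dimension is $k=o(N^{2\alpha/(2\alpha+d)})$. No sequence $k$ in the range works for all continuous posteriors.

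## I. Introduction

In binary classification, the law of the posterior probability $\eta(X)$ determines the Bayes error and every $f$-divergence between the classes. Its density $f_\eta$ shows how the population divides into easy and ambiguous cases. It is difficult to estimate because the values $\eta(X_i)$ are never observed.

Wisler, Berisha, Spanias and Hero [1] propose a direct solution. Let $\rho_{r,k,N}$ be the fraction of $k$-nearest-neighbor ($k$-NN) neighborhoods containing exactly $r$ points of class 1. Their Theorem 3 states that
$$k\rho_{r,k,N}\to f_\eta(u)\quad\text{when } k\to\infty,\ k/N\to0,\ r/k\to u, \tag{1}$$
and their density-weighted fitting criterion is built on this estimate.

The conditions on $k$ are natural. They make $k$-NN regression universally consistent [2], and they do the same for a $k$-bin histogram of independent observations [3]. However, the argument for (1) takes an approximation obtained for fixed $k$ and multiplies it by $k$. It does not control the smoothing bias, or the dependence between overlapping neighborhoods, at the scale $1/k$ of one bin.

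In this paper we ask for which $k$ the counts estimate $f_\eta$, and what they converge to otherwise. The table gives the answer for $L^1$ consistency, under the standing assumptions of Section II.

| Posterior | Dimension | Exact condition |
|---|---|---|
| any one with nonzero gradient almost surely | $d\ge2$ | no further condition |
| any one with nonzero derivative almost surely | $d=1$ | $k=o(N^{2/3})$ |
| all $\alpha$-Hölder, $0<\alpha<1$ | any | $k=o(N^{2\alpha/(2\alpha+d)})$ |
| all continuous | any | no sequence works |

In particular, (1) is false as stated. It fails for the univariate Gaussians that illustrate it in [1] when $k\asymp N^{4/5}$, the order recommended for smooth classification problems on the line [4].

Section II fixes notation, and Section III treats differentiable posteriors. Section IV identifies the random limit on the line and shows how to remove it. Section V treats rough posteriors, and Section VI concludes. Proofs are in the appendices.

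### A. Related Work

Stone's theorem [2] implies that the count histogram converges weakly to the law of $\eta(X)$. This controls integrals of continuous functions but not the heights of the bins. Recovery of a mixing law from binomial counts is studied in [5], [6]. There the counts are independent and each has a single success probability, so neither obstruction found here arises. The value $f_\eta(u)$ is also an integral over a level set, and smooth estimators of such integrals are analyzed in [7], [8]. We know of no analysis of (1) other than [1].

Several of our tools are borrowed. Bounding a density estimate's variance by an integral of two-point probabilities follows Castellana and Leadbetter [9]. The Fourier treatment of local time is Berman's [10]. Convergence of random-walk local times is classical [11], though our walk has dependent, non-identical steps and is observed at irregular times. The limit process is Slepian's [12]. Total variation convergence of image measures is studied in [13], and our counterexample uses the zigzag perturbations familiar from measure-preserving interval maps [14].

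## II. Problem Setup

Let $(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, and write $\mathbf X=(X_1,\dots,X_N)$. The feature $X$ has law $\mu$ and density $f$, and $\eta(x)=P(Y=1\mid X=x)$.

**Standing assumptions.** Throughout, $k=k_N\to\infty$ and $k/N\to0$. The functions $f$ and $\eta$ are continuous at $\mu$-almost every point, and $\eta(X)$ has a density $f_\eta$.

Let $\mathcal N(x)$ index the $k$ sample points nearest to $x$, where a sample point is its own nearest neighbor. Let $R(x)$ be the distance to the farthest of them. Define
$$\Phi(x)=\sum_{j\in\mathcal N(x)}Y_j,\qquad m(x)=\sum_{j\in\mathcal N(x)}\eta(X_j),\qquad \rho_{r,k,N}=\frac{\#\{i:\Phi(X_i)=r\}}N .$$
The *count histogram* is the probability density
$$\hat f(u)=(k+1)\,\rho_{\lfloor (k+1)u\rfloor,k,N},\qquad 0\le u<1,$$
extended by zero. We call it *consistent* if $E\|\hat f-f_\eta\|_1\to0$.

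A point $x$ is *ordinary* if $f$ and $\eta$ are continuous at $x$, $f(x)>0$ and $0<\eta(x)<1$. Thus $\mu$-almost every point is ordinary. An ordinary point is *regular* if $\eta$ is differentiable there with nonzero gradient. A distribution is *regular* if $\mu$-almost every point is. Any two distinct nondegenerate Gaussian classes give an example.

Finally, put $h=(k/N)^{1/d}$. Let $B_x$ be the smallest closed ball centered at $x$ with mass $k/N$, and let $\bar\eta(x)$ be the $\mu$-average of $\eta$ over $B_x$.

## III. Consistency of the Count Histogram

**Theorem 1.** *For every regular distribution, $\|E\hat f-f_\eta\|_1\to0$. The count histogram is consistent if and only if $d\ge2$ or $k=o(N^{2/3})$.*

So the failure on the line occurs for every regular distribution, and averaging over Monte Carlo trials conceals it.

### A. Sources of Error

Write $\rho=(\rho_{r,k,N})_r$. Let $H$ and $\bar H$ be the probability vectors of $\mathrm{Bin}(k,\eta(X))$ and $\mathrm{Bin}(k,\bar\eta(X))$. The entries of $H$ are the basis functionals of [1].

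The histogram formed from $H$ tends to $f_\eta$ in $L^1$. Indeed, $(k+1)H_r$ is the average of $f_\eta$ under $\mathrm{Beta}(r+1,k-r+1)$. This proves the claim for continuous $f_\eta$, and the general case follows because the operation is an $L^1$ contraction. Hence consistency is equivalent to $E\|\rho-H\|_1\to0$. We split
$$\rho-H=\underbrace{\rho-E[\rho\mid\mathbf X]}_{e_Y}+\underbrace{E[\rho\mid\mathbf X]-\bar H}_{e_X}+\underbrace{\bar H-H}_{e_B}$$
into label noise, feature noise and bias.

**Proposition 1.**

1. *Always, $E\|e_X\|_1\to0$.*
2. *$\|e_B\|_1\to0$ if the distribution is regular, or if $\eta$ is $\alpha$-Hölder for some $0<\alpha\le1$ and $\sqrt k\,h^\alpha\to0$.*
3. *$E\|e_Y\|_1\to0$ if $k=o(N^{2/3})$, or if $d\ge2$ and the distribution is regular.*

### B. The Role of Dimension

Informally, a level set of $\eta$ meets about $h^{1-d}$ disjoint neighborhoods. For $d\ge2$ their contributions average out.

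On the line, $\Phi$ is a moving sum of labels with noise of order $\sqrt k$. It drifts by about $k^2/N$ while the neighborhood renews itself once. When $k\gg N^{2/3}$ the drift dominates. The count then passes each level like a transient random walk, whose number of visits to a site is geometric and does not concentrate.

## IV. The Limit on the Line

Let $W$ be a two-sided Brownian motion and $\mathcal S(s)=W(s+1)-W(s)$. For $0<\theta<\infty$, define the normalized local time
$$\Lambda_\theta=\lim_{\epsilon\to0}\frac{\theta}{2\epsilon}\int_{\mathbb R}\mathbf 1\{|\mathcal S(s)+\theta s|\le\epsilon\}\,ds .$$
Let $\Lambda_\infty$ be exponential with mean one. Appendix B shows that the limit exists in $L^2$ and that
$$E\Lambda_\theta=1,\qquad \operatorname{Var}\Lambda_\theta=\operatorname{erf}(\theta/2),\qquad 0<\theta\le\infty. \tag{2}$$

For $u\in(0,1)$, list the regular points $x_j$ with $\eta(x_j)=u$. They are isolated in the level set, hence countable. Put $w_j=f(x_j)/|\eta'(x_j)|$. For a regular distribution, the change-of-variables formula gives $f_\eta(u)=\sum_jw_j$ for almost every $u$. For $0<\lambda\le\infty$, define
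$$Z_\lambda(u)=\sum_jw_j\Lambda^{(j)}_{\theta_j},\qquad \theta_j=\frac{\lambda}{w_j\sqrt{u(1-u)}},$$
with independent terms. Let $d_W$ denote the Wasserstein-1 distance between laws.

**Theorem 2.** *Let $d=1$, let the distribution be regular, and let $k^{3/2}/N\to\lambda\in(0,\infty]$.*

*(a) We have $\int_0^1d_W(\hat f(u),Z_\lambda(u))\,du\to0$. Consequently,*
$$E\|\hat f-f_\eta\|_1\to\int_0^1E|Z_\lambda(u)-f_\eta(u)|\,du>0 .$$
*For $\lambda=\infty$ this limit is at most $2/e$, with equality when $\eta$ is monotone.*

*(b) Fix $u\in(0,1)$. Suppose also that $\eta$ is continuous, that $\{\eta=u\}$ is a finite set of regular points, and that $\liminf_{|x|\to\infty}|\eta(x)-u|>0$. Then $\hat f(u)\to Z_\lambda(u)$ in distribution.*

*Example.* Take equally likely classes $N(0,1)$ and $N(1,1)$. The posterior crosses $1/2$ once, with slope $1/4$, so $f_\eta(1/2)=4e^{-1/8}/\sqrt{2\pi}\approx1.41$. For even $k$ with $N^{2/3}\ll k\ll N$,
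$$k\rho_{k/2,k,N}\to f_\eta(1/2)\cdot\mathrm{Exp}(1)\quad\text{in distribution}.$$
This contradicts (1). The expected $L^1$ error tends to $2/e\approx0.74$.

### A. Pooling Adjacent Counts

The defect can be removed by averaging neighboring bins. For an integer $b\ge0$, let
$$P_bg(u)=\frac1{2b+1}\sum_{|j|\le b}g\Big(u+\frac j{k+1}\Big).$$

**Theorem 3.** *Let $d=1$, let the distribution be regular, and let $k^{3/2}/N\to\lambda\in(0,\infty]$. If $b=o(N/k)$, then Theorem 2(a) holds unchanged for $P_b\hat f$. If $N/k\ll b\ll k$, then $P_b\hat f$ is consistent.*

The critical pooling width $N/k$ therefore shrinks as $k$ grows.

## V. Rough Posteriors

Without differentiability, the bias can also prevent consistency, in every dimension.

**Theorem 4.** *Let $0<\alpha<1$ and $d\ge1$, or let $\alpha=d=1$. The count histogram is consistent for all distributions that satisfy the standing assumptions and have an $\alpha$-Hölder posterior if and only if*
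$$k=o\big(N^{2\alpha/(2\alpha+d)}\big).$$
*Moreover, for every $d$ and every sequence $k\to\infty$ with $k/N\to0$, it is inconsistent for some continuous $\eta$, with $X$ uniform on $[0,1]^d$ and $\eta(X)$ uniform on $[0,1]$.*

The order $N^{2\alpha/(2\alpha+d)}$ is the usual bias–variance balance for estimating $\eta$ itself. Estimating $f_\eta$ over the same class requires a smaller order.

## VI. Conclusion

For regular distributions in dimension two or more, the density estimate of [1] is $L^1$ consistent over the whole range claimed for it. On the line the correct range is $k=o(N^{2/3})$, and beyond it the estimate measures a local time. Hölder classes have their own exact threshold. These failures do not affect the Bernstein-weight estimators of [1] for continuous posterior mapping functions, which need only weak convergence.

Our positive results are in $L^1$, and we have not proved pointwise versions or rates. For $d\ge2$, we also leave open the exact range for Lipschitz posteriors whose gradient vanishes on a set of positive mass.

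## Appendix A: Proof of Theorem 1

The statement about the mean and the sufficiency follow from Proposition 1. Necessity follows from Theorem 2(a) along a subsequence. We prove Proposition 1 here.

Constants $c,C>0$ do not depend on $N$. Put $D(x,x')=|\mathcal N(x)\setminus\mathcal N(x')|$. We use the following *replacement* device. If the first two observations are replaced by fresh ones, every neighborhood keeps at least $k-2$ of its points. Statements at deterministic points therefore transfer to $X_1,X_2$, with $\Phi$ and $m$ changed by at most 2 and $D$ by at most 4.

**Lemma 1.** *Let $S$ be a sum of $n$ independent Bernoulli variables with parameters in $[\gamma,1-\gamma]$, where $\gamma>0$. With constants depending on $\gamma$:*

1. *$|Ee^{i\omega S}|\le e^{-cn\omega^2}$ for $|\omega|\le\pi$.*
2. *$P(S=j)\le Cn^{-1/2}e^{-(j-ES)^2/(2n)}$.*
3. *The laws of $S$ and $S+1$ are within $Cn^{-1/2}$ in total variation.*
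4. *Let $n\to\infty$. If the parameters of two such sums tend uniformly to one constant, and their means differ by $o(\sqrt n)$, then their total variation distance tends to zero.*

*Proof.* Part 1 follows from $|1-p+pe^{i\omega}|^2=1-4p(1-p)\sin^2(\omega/2)$. Fourier inversion then gives $\max_jP(S=j)\le Cn^{-1/2}$ and the local limit theorem. These imply part 3 by unimodality and part 4 by Scheffé's lemma.

For part 2, split $S$ into two halves. On $\{S=j\}$, one half deviates from its mean by at least $|j-ES|/2$. Apply Hoeffding's inequality to that half and the bound on point masses to the other. ∎

Since $-Y=(1-Y)-1$, the lemma also covers differences of independent sums.

**Lemma 2.** *Let $x_0$ be ordinary, and let $x,x'$ be deterministic points within $O(h)$ of $x_0$. Then $R(x)=O_P(h)$ and $m(x)=k\bar\eta(x)+o_P(\sqrt k)$. If $x_0$ is regular with gradient $a$, then uniformly in such points*
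$$\bar\eta(x)=\eta(x_0)+a\cdot(x-x_0)+o(h),\qquad \bar\eta(x')-\bar\eta(x)=a\cdot(x'-x)+o(|x'-x|). \tag{3}$$

*Proof.* Put $f_0=f(x_0)$ and $g=\eta-\eta(x_0)$. Since $f=f_0+o(1)$ within distance $O(h)$ of $x_0$, the radius of $B_x$ has order $h$, and Chernoff's bound gives $R(x)=O_P(h)$.

The sum $\sum_{X_j\in B_x}g(X_j)$ has mean $k(\bar\eta(x)-\eta(x_0))$ and variance $o(k)$. Its index set and $\mathcal N(x)$ are nested. They differ by $O_P(\sqrt k)$ points, on which $g$ is uniformly $o_P(1)$. This proves the claim about $m$.

At a regular point, $g(y)f(y)=f_0\,a\cdot(y-x_0)+o(h)$ on the balls in question. Also $f_0|B_x|=(1+o(1))h^d$, where $|\cdot|$ denotes volume. Integrating over $B_x$ gives the first part of (3).

Let $\delta=|x-x'|$. The two radii differ by at most $\delta$, so $|B_x\triangle B_{x'}|\le C\delta h^{d-1}$. The two masses are equal, so $|B_{x'}|-|B_x|=o(\delta h^{d-1})$. Hence
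$$h^d(\bar\eta(x')-\bar\eta(x))=\int(\mathbf 1_{B_{x'}}-\mathbf 1_{B_x})gf=f_0|B_x|\,a\cdot(x'-x)+o(\delta h^d).\qquad∎$$

Let $\Gamma_M$ be the set of $x$ with $|x|\le M$ such that $1/M\le f\le M$ and $1/M\le\eta\le1-1/M$ on the open ball of radius $1/M$ about $x$. Each ordinary point is interior to some $\Gamma_M$. By Chernoff's bound there are $c_1,C_1$, depending only on $M$ and $d$, such that for $x\in\Gamma_M$ and large $N$,
$$P\big(R(x)\notin[c_1h,C_1h]\big)\le2e^{-ck}. \tag{4}$$

**Lemma 3.** *Let $x\in\Gamma_M$ and $x'=x+\delta e$, where $|e|=1$ and $0<\delta\le c_1h$. Put $n=k\delta/h$. For large $N$, outside an event of probability $Ce^{-cn}$,*
$$cn\le D(x,x')\le Cn .$$
*There is also $\epsilon_M>0$ with the following property. Suppose that $a=|a|e$ and*
$$|\eta(y)-\eta(x)-a\cdot(y-x)|\le\epsilon_M|a||y-x| \tag{5}$$
*for $|y-x|\le3C_1h$. Then, outside the same event, $m(x')-m(x)\ge c|a|hn$. All constants depend only on $M$ and $d$.*

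*Proof.* By (4), we may condition on $R=R(x)\in[c_1h,C_1h]$. Write $R'=R(x')$ and
$$L_+=B(x',R)\setminus B(x,R),\qquad L_-=B(x,R)\setminus B(x',R).$$
Move the center from $x$ to $x'$. If $R'\ge R$, all sample points in $L_+$ enter the neighborhood, and only points in $L_-$ can leave. If $R'\le R$, all points in $L_-$ leave, and only points in $L_+$ can enter. Equally many enter and leave. Writing $\#$ for the number of sample points, we get
$$\min(\#L_+,\#L_-)\le D(x,x')\le\max(\#L_+,\#L_-). \tag{6}$$

Let $L_\pm^*$ be the part of $L_\pm$ at distance at least $R/3$ from the bisector of $x$ and $x'$. The set $L_+^*$ contains every point $x+z+se$ with
$$z\perp e,\qquad |z|\le R/2,\qquad 0<s-\sqrt{R^2-|z|^2}<\delta,$$
and $L_-^*$ is its mirror image. So all four sets have volume of order $\delta h^{d-1}$.

Given $R$, one sample point lies on the sphere, $k-1$ are independent draws from inside it, and $N-k$ are independent draws from outside it. Both intensities have order $N$ near $x$. Chernoff's bound gives
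$$c_2n\le\#L^*_\pm\le\#L_\pm\le C_2n$$
outside an event of probability $Ce^{-cn}$. This proves the first claim.

The hyperplane $\Pi=\{y:|y-x|^2-R^2=|y-x'|^2-R'^2\}$ is orthogonal to $e$. Entering points lie on its positive side and leaving points on its negative side. If $R'\ge R$, then $\Pi$ lies on the same side of the bisector as $x$, so the points of $L_+^*$ are at least $R/3$ from $\Pi$. Otherwise this holds for $L_-^*$.

The distances of the exchanged points from $\Pi$ therefore sum to at least $c_1c_2hn/3$. There are at most $2C_2n$ such points, all within $3C_1h$ of $x$. Since equally many enter and leave, (5) gives
$$m(x')-m(x)\ge|a|hn\,(c_1c_2/3-6C_1C_2\epsilon_M).$$
Take $\epsilon_M=c_1c_2/(36C_1C_2)$. ∎

**Proof of Proposition 1, part 1.** By Lemmas 1(4) and 2, the law of $\Phi(X_1)$ given $\mathbf X$ is within $o_P(1)$ of $\mathrm{Bin}(k,\bar\eta(X_1))$ in total variation. So $E[\rho\mid\mathbf X]$ is within $o(1)$, in expected $\ell^1$ norm, of an average of $N$ independent probability vectors with mean $\bar H$. The expected distance of that average from $\bar H$ is at most
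$$\sum_r\sqrt{\bar H_r/N}\le\sqrt{(k+1)/N}\to0 .$$

**Part 2.** In the Hölder case, $\sqrt k\,|\bar\eta(x)-\eta(x)|\to0$ at every ordinary point. Apply Lemma 1(4) and bounded convergence.

In the regular case, it suffices to show that $\bar\eta(X)$ converges to $\eta(X)$ in total variation. Let $V$ be independent of $X$ and uniform on the unit ball. Writing $\approx$ for vanishing total variation distance between laws, we claim
$$\bar\eta(X)\approx\bar\eta(X+hV)\approx\eta(X)+h\nabla\eta(X)\cdot V\approx\eta(X).$$
The first step holds because translation is continuous in $L^1$.

For the second, fix a regular $x_0$ with gradient $a$, and set
$$\Psi(v)=v+\frac a{|a|^2}\Big(\frac{\bar\eta(x_0+hv)-\eta(x_0)}h-a\cdot v\Big).$$
Then $\bar\eta(x_0+hV)=\eta(x_0)+ha\cdot\Psi(V)$. By (3), the supremum norm and Lipschitz constant of $\Psi-\mathrm{id}$ tend to zero. So $\Psi(V)$ lies in a ball of radius $1+o(1)$, and its density is at most $1+o(1)$ times the maximum density of $V$. Hence $\Psi(V)\approx V$. Now integrate over $x_0$.

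For the third step, replace $\nabla\eta(X)\cdot V$ by $|\nabla\eta(X)|V_1$, which has the same conditional law. Round $|\nabla\eta(X)|$ to a power of $1+\epsilon$. The cost in total variation tends to zero with $\epsilon$, uniformly in $h$. Given the rounded value and $V_1$, we are translating a fixed absolutely continuous law by $O(h)$, which costs $o(1)$.

**Part 3.** Partition almost all of the space into countably many measurable sets $\Gamma$, each contained in some $\Gamma_M$. In the regular case, we also require one vector $a\ne0$ and one radius $\delta_1>0$ such that (5) holds for all $x\in\Gamma$ and $|y-x|<\delta_1$. Rational $a$ and $\delta_1$ suffice to cover the regular points. Let $e=a/|a|$ in that case, and let $e$ be any unit vector otherwise.

Centers in $\Gamma$ contribute at most $2\mu(\Gamma)$ to $E\|e_Y\|_1$. By dominated convergence, it is enough to treat one $\Gamma$.

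Discard centers with $R(X_i)>C_1h$, at a cost of $o(1)$. Let $e_Y'$ be the contribution of the remaining centers in $\Gamma$. Given $\mathbf X$, two of them that are more than $2C_1h$ apart have independent counts. By Cauchy–Schwarz,
$$(E\|e'_Y\|_1)^2\le(k+1)E\|e_Y'\|_2^2\le(k+1)(N^{-1}+p), \tag{7}$$
where
$$p=P\big(X_1,X_2\in\Gamma,\ |X_1-X_2|\le2C_1h,\ \Phi(X_1)=\Phi(X_2)\big).$$
By replacement, we may take $X_1,X_2$ independent of the field $\Phi$, provided we allow the two counts to differ by 4.

Tile space by cubes $Q$ of side $c_1h$ with one axis along $e$. Let $v_{Q,r}$ be the volume of $\{x\in Q\cap\Gamma:\Phi(x)=r\}$. Each pair $(Q,r)$ interacts with boundedly many others, so $p\le CE\sum_{Q,r}v_{Q,r}^2$. Apply Cauchy–Schwarz across the lines of $Q$ parallel to $e$. Since $\Gamma$ is bounded, this gives
$$p\le Ch^{d-1}\sup_{x\in\Gamma}\int_0^{c_1h}P\big(\Phi(x)=\Phi(x+\delta e)\big)\,d\delta .$$

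By Lemmas 1(2) and 3, the integrand is at most $Cn^{-1/2}$, where $n=k\delta/h$. In the regular case it is at most $Cn^{-1/2}e^{-ch^2n}$. Integration gives, respectively,
$$kp\le Ck^{3/2}/N\qquad\text{and}\qquad kp\le Ch^{d-1}.$$
Together with (7), these prove both claims. ∎

## Appendix B: Proof of Theorem 2

### A. Moments of the Limit

The density $p_\tau(y,y')$ of $(\mathcal S(s),\mathcal S(s+\tau))$ is at most $C\min(|\tau|,1)^{-1/2}e^{-(y^2+y'^2)/4}$. Dominated convergence, applied to mixed second moments, shows that the limit defining $\Lambda_\theta$ exists in $L^2$. The same holds with time restricted to a bounded interval, and these restricted limits tend to $\Lambda_\theta$ as the interval grows.

The mean is $\theta\int(2\pi)^{-1/2}e^{-\theta^2s^2/2}ds=1$. Let $g_\tau$ be the density of $\mathcal S(\tau)-\mathcal S(0)\sim N(0,2\min(|\tau|,1))$. Then
$$E\Lambda_\theta^2=\theta^2\iint p_\tau(-\theta s,-\theta s-\theta\tau)\,ds\,d\tau=\theta\int g_\tau(\theta\tau)\,d\tau .$$
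Subtracting $1=\theta\int g_1(\theta\tau)\,d\tau$ leaves
$$\frac\theta{\sqrt\pi}\int_0^1\big(\tau^{-1/2}e^{-\theta^2\tau/4}-e^{-\theta^2\tau^2/4}\big)d\tau=\frac\theta{\sqrt\pi}\int_0^1e^{-\theta^2v^2/4}dv=\operatorname{erf}(\theta/2).$$
This proves (2).

### B. One Crossing

Now $h=k/N$ and $h\sqrt k\to\lambda$. Fix $u\in(0,1)$ and a regular $x_0$ with $\eta(x_0)=u$. Reflecting if necessary, assume $a=\eta'(x_0)>0$. Put
$$r=\lfloor(k+1)u\rfloor,\quad f_0=f(x_0),\quad w=f_0/a,\quad \beta=h/w,\quad \sigma^2=u(1-u),\quad\theta=\lambda/(w\sigma).$$
Since $r/k-u=O(1/k)=o(h)$, (3) provides a deterministic $x_N=x_0+o(h)$ with $k\bar\eta(x_N)=r$.

A neighborhood is a window of $k$ consecutive order statistics. As $x$ increases, the window advances one index at a time. Number the windows so that window $0$ belongs to $x_N$. Let $S_l$ be the label sum of window $l$, and let $m_l=E[S_l\mid\mathbf X]$. As in (6), the number of advances between $x<x'$ lies between the numbers of sample points in
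$$[x-R(x),\,x'-R(x))\quad\text{and}\quad(x+R(x),\,x'+R(x)]. \tag{8}$$

Let $\Omega$ be the event, depending only on $\mathbf X$, that

- $m_0-r=o(\sqrt k)$, and
- every interval $J$ of mass at least $N^{-2/3}$ contains $(1+o(1))N\mu(J)$ sample points.

For suitable deterministic $o(\cdot)$ terms, $P(\Omega)\to1$. This follows from Lemma 2 and from Chernoff's bound on a quantile grid of mesh $N^{-5/6}$.

On $\Omega$, uniformly for centers within any fixed multiple of $h$ from $x_0$, all label parameters are $u+o(1)$, and
$$R(x)=(1+o(1))\frac h{2f_0},\qquad m_{l+1}-m_l=(1+o(1))\beta. \tag{9}$$
The second relation holds because the entering and leaving points are $(1+o(1))h/f_0$ apart. It uses differentiability only at $x_0$. In the same range, (8) shows that a displacement $\delta\ge c/\sqrt k$ produces $(1+o(1))Nf_0\delta$ advances.

Fix $A\ge1$, and let $I=[x_N-A/\sqrt k,\ x_N+A/\sqrt k]$. Its length is $O(h)$. Its windows are numbered $-l_-\le l\le l_+$, and $l_\pm\sim Af_0N/\sqrt k$ on $\Omega$. With $K_b(j)=\mathbf 1\{|j|\le b\}/(2b+1)$, define
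$$T_b=h\sum_{X_i\in I}K_b(\Phi(X_i)-r),\qquad \tilde T_b=h\sum_{l=-l_-}^{l_+}K_b(S_l-r).$$
Thus $T_0$ is the contribution of $I$ to $k\rho_{r,k,N}$.

**Step 1: replacing one count by a band.** We show that for every $b$,
$$E[(T_0-T_b)^2;\Omega]\le C_Ahb. \tag{10}$$
Split $I$ into boundedly many intervals $J$ of length at most $h\min(c_1,1/(4f_0))$. On $\Omega$, the neighborhoods centered in one $J$ share at least $k/2$ points. Let $U$ be the sum of the shared labels, and put
$$\nu(j)=\#\{i:X_i\in J,\ \Phi(X_i)-U=j\}.$$
Given $\mathbf X$, the variable $U$ is independent of $\nu$, and its point masses are at most $Ck^{-1/2}$.

The contribution of $J$ to $T_0-T_b$ is $h(\nu-K_b*\nu)(r-U)$. By Parseval's identity and Lemma 1(1), its conditional second moment is at most
$$\frac{Ch^2}{\sqrt k}\int_{-\pi}^\pi\min(1,b^2\omega^2)\sum_{X_i,X_j\in J}e^{-cD(X_i,X_j)\omega^2}\,d\omega .$$
By Lemma 3 and replacement, a term with $i\ne j$ has expectation at most $Ce^{-cN|X_i-X_j|\omega^2}$ given $X_i,X_j$. So the double sum, including its diagonal, has expectation at most $CN|J|\omega^{-2}$. The whole expression therefore has expectation at most $Ch^2k^{-1/2}N|J|b\le C_Ahb$. This proves (10).

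In Steps 2 and 3, fix $\epsilon>0$ and take $b=\lfloor\epsilon/h\rfloor$, which tends to infinity.

**Step 2: replacing centers by windows.** We show that $T_b-\tilde T_b\to0$ in probability. Cut $I$ into equal cells $J$ of length $\delta$, with $N\delta\sim\sqrt b$. Let $P_J$ and $D_J$ count the sample points and the advances in $J$. Assign each window but the first to the cell in which it begins.

Let $x$ be the left end of $J$. All counts in $J$ are within $D_J$ of $\Phi(x)$. Replacing one of them by $\Phi(x)$ changes its $K_b$ value only if $\Phi(x)-r$ is within $D_J$ of $\pm b$. The conditional point masses of $\Phi(x)$ are at most $Ck^{-1/2}$. Hence on $\Omega$,
$$E\big[|T_b-\tilde T_b|\,\big|\,\mathbf X\big]\le\frac{Ch}{\sqrt k}\Big(1+\sum_J\Big[|P_J-D_J|+\frac{(P_J+D_J)D_J}b\Big]\Big).$$

Given a radius satisfying (9), the two counts in (8) are binomial with mean $(1+o(1))f_0N\delta$, up to one boundary point. The variable $P_J$ is binomial with the same asymptotic mean. So each bracket has expectation $o(N\delta)$ on $\Omega$, uniformly in $J$. Since $hk^{-1/2}N|I|=2A$, the claim follows.

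**Step 3: the invariance principle.** Condition on features in $\Omega$.

*Case $\lambda<\infty$.* Apply Donsker's theorem for bounded triangular arrays to the partial sums of the ordered labels. Together with (9), it gives
$$\frac{S_{\lfloor ks\rfloor}-r}{\sigma\sqrt k}\Rightarrow\mathcal S(s)+\theta s$$
on compact intervals. The limit spends zero time at any fixed level. With $\epsilon'=\epsilon/(\sigma\lambda)$, the continuous mapping theorem gives
$$\tilde T_b\Rightarrow\frac{w\theta}{2\epsilon'}\int_{|s|\le Af_0/\lambda}\mathbf 1\{|\mathcal S(s)+\theta s|\le\epsilon'\}\,ds. \tag{11}$$

*Case $\lambda=\infty$.* Here $l_-+l_+=o(k)$. So the increments of $S_l$ use disjoint pairs of labels and are independent.

The starting value is $U+U'$, where $U$ sums the labels common to all these windows and $U'$ sums the $o(k)$ labels that leave. The variable $U$ is independent of $U'$ and the increments. By Lemma 1(3), replacing $U'$ by $\lfloor EU'\rfloor$ changes the law of the path by $o(1)$ in total variation. We may therefore take the start to be independent of the increments.

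We have $\beta l_\pm\sim aA\sqrt k$ and $b=o(\sqrt k)$, and the steps have size at most one. By Chebyshev's inequality, with probability at least $1-CA^{-2}-o(1)$ the walk starts below $r-b$ and first reaches $r-b$ at a time $\tau\le l_+/2$. Here $C$ does not depend on $A$.

Given this event and $\tau$, the later increments are independent, with means $(1+o(1))\beta$ and variances $2\sigma^2+o(1)$ uniformly. At least $l_+/2\gg\beta^{-2}$ of them remain. Hence
$$\beta\big(S_{\tau+\lfloor s/\beta^2\rfloor}-S_\tau\big)\Rightarrow\sqrt2\,\sigma W(s)+s .$$
By Hoeffding's inequality, times after $\tau+s_0/\beta^2$ contribute at most $C_\epsilon e^{-cs_0}$ to the mean of $\tilde T_b$ when $s_0$ is large. So, given the event above and with $\epsilon'=\epsilon/w$,
$$\tilde T_b\Rightarrow\frac w{2\epsilon'}\int_0^\infty\mathbf 1\{0\le\sqrt2\,\sigma W(s)+s\le2\epsilon'\}\,ds. \tag{12}$$
As $\epsilon\to0$, this tends to $w$ times the total occupation density, at its starting point, of a Brownian motion with unit drift. That occupation density is exponential with mean one [15].

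In both cases, Steps 1–3 show that the law of $T_0$ approaches that of $w\Lambda_\theta$ when $N\to\infty$ and then $A\to\infty$.

### C. Part (a)

Finitely many distinct crossings use disjoint labels, so their variables $\tilde T_b$ are conditionally independent. The limits above do not depend on $\mathbf X$, so they are independent. If $\sum_jw_j<\infty$, let $A$ and the number of crossings grow slowly enough. We obtain variables
$$0\le T^*_N\le\hat f(u),\qquad T_N^*\Rightarrow Z_\lambda(u). \tag{13}$$

Parts 1 and 2 of Proposition 1 give $E\hat f\to f_\eta$ in $L^1$. So every subsequence has a further subsequence along which $E\hat f(u)\to f_\eta(u)=EZ_\lambda(u)$ for almost every $u$. For such $u$, Fatou's lemma and (13) force $E[\hat f(u)-T_N^*]\to0$. Thus $\hat f(u)\Rightarrow Z_\lambda(u)$ with convergence of means, which for nonnegative variables is convergence in $d_W$.

This distance is at most $E\hat f(u)+f_\eta(u)$, a sequence that converges in $L^1$. So the integral of the distance tends to zero, and the formula for the limiting error follows. The limit is positive by (2).

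Finally, $E|\Lambda_\infty-1|=2/e$. The triangle inequality gives the upper bound, and a monotone posterior has at most one regular point at each level.

### D. Part (b)

It remains to bound the contribution of centers outside the intervals $I$. Choose a small $\delta_0>0$ such that, within $2\delta_0$ of each crossing $x_0$,

- $f_0/2\le f\le2f_0$,
- $(\eta(x)-u)/(a(x-x_0))\ge1/2$, and
- $\eta$ is bounded away from 0 and 1.

Work on the intersection of the events $\Omega$ for all crossings.

Consider a center farther than $\delta_0$ from every crossing. Its neighborhood lies in one component of the set of points at distance at least $\delta_0/2$ from the crossings. There $\eta-u$ has constant sign and is bounded away from zero. By Hoeffding's inequality, such centers contribute at most $Cke^{-ck}$ in mean.

For a center $x\notin I$ within $\delta_0$ of $x_0$, we have $|m(x)-r|\ge ck|x-x_N|$. When $|x-x_0|$ exceeds a large multiple of $h$, this holds because $R(x)=O(h)$ and all neighbors lie on one side of $x_0$. Otherwise it follows from (8), (9) and $m_0-r=o(\sqrt k)$. By Lemma 1(2), these centers contribute in mean at most
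$$ChNk^{-1/2}\int_{|y|>A/\sqrt k}e^{-cky^2}dy=C\int_{|v|>A}e^{-cv^2}dv .$$
The constants do not depend on $A$, so this vanishes as $A\to\infty$. ∎

## Appendix C: Proof of Theorem 3

The operator $P_b$ is an $L^1$ contraction, and $P_bf_\eta\to f_\eta$ when $b=o(k)$. So $EP_b\hat f\to f_\eta$ in $L^1$ in both cases.

If $hb\to0$, then (10) shows that $T_b$ and $T_0$ have the same limit. Thus (13) holds for $P_b\hat f$, and the proof of Theorem 2(a) applies.

Suppose $hb\to\infty$, and put $b'=\lfloor\epsilon/h\rfloor$. By Steps 2 and 3, $P_{b'}\hat f(u)$ dominates a variable converging in law to the sum over crossings of (11) or (12), with $A=\infty$. As $\epsilon\to\infty$, the $j$th term tends to $w_j$ almost surely, because $W(s)=o(|s|)$.

For a probability density $g$ we have $\|g-f_\eta\|_1=2\int(f_\eta-g)_+$. Dominated convergence therefore gives
$$\lim_{\epsilon\to\infty}\limsup_{N\to\infty}E\|P_{b'}\hat f-f_\eta\|_1=0 .$$
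The operator $P_b-P_bP_{b'}$ has norm at most $b'/b\to0$. Hence
$$\|P_b\hat f-f_\eta\|_1\le\|P_{b'}\hat f-f_\eta\|_1+o(1).\qquad∎$$

## Appendix D: Proof of Theorem 4

The condition on $k$ is equivalent to $\sqrt k\,h^\alpha\to0$, and it implies $k=o(N^{2/3})$. So sufficiency follows from Proposition 1. For $\alpha=d=1$, necessity follows from Theorem 1 and the Gaussian example, whose posterior is Lipschitz.

Now fix $0<\alpha<1$, and let $X$ be uniform on $[0,1]^d$. We construct a posterior whose law is uniform but whose local averages cluster near a lattice.

**Construction.** Put $\Delta^*=\max(h^\alpha,k^{-1/2})$. Then $\Delta^*\to0$ and $\Delta^*/h\to\infty$. We choose rapidly increasing sample sizes $N_j$, and a subscript $j$ refers to $N_j$.

Start with $\psi_0(t)=t$ and $q_0=1$. Inductively, $\psi_{j-1}$ is continuous and preserves Lebesgue measure on $[0,1]$. It consists of affine strokes of equal length, each mapping onto one cell of the grid of mesh $1/q_{j-1}$.

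Choose a multiple $q_j$ of $q_{j-1}$ with $\Delta_j:=1/q_j\in[\Delta_j^*,2\Delta_j^*]$. This divides $[0,1]$ into equal blocks, each mapped affinely by $\psi_{j-1}$ onto a cell of mesh $\Delta_j$. Take $N_j$ so large that $\Delta_j\le\Delta_{j-1}/24$, $h_j\le h_{j-1}/2$, and the blocks have length at least $jh_j$.

On each block, replace the affine piece by a zigzag that crosses the same cell an odd number of times. Use strokes of a common length in $[\epsilon h_j/2,\epsilon h_j]$, where $\epsilon$ is a small constant depending on $d$. The resulting function $\psi_j$ has the inductive properties, and $\|\psi_j-\psi_{j-1}\|_\infty\le\Delta_j$.

The uniform limit $\psi$ is continuous and measure preserving, with $\|\psi-\psi_j\|_\infty\le\Delta_j/12$. Extend it by constants outside $[0,1]$, and let $\eta(x)$ be $\psi$ of the first coordinate of $x$. Then $\eta(X)$ is uniform.

**Smoothness.** If $\limsup\sqrt k\,h^\alpha>0$, choose the $N_j$ so that $\Delta_j=O(h_j^\alpha)$. The slopes of $\psi_j-\psi_{j-1}$ are $O(\Delta_j/h_j)$, so
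$$|\psi(t)-\psi(t')|\le C\sum_j\min\big(h_j^\alpha,\ h_j^{\alpha-1}|t-t'|\big)\le C|t-t'|^\alpha .$$

**Inconsistency.** Take $N=N_j$. With probability tending to one, $B_X$ lies in the cube and its first-coordinate projection lies in a single block. On that block, $\psi_j$ minus the midpoint of its cell has an antiderivative bounded by $\epsilon h_j\Delta_j$. The first coordinate of a uniform point of $B_X$ has a density of total variation at most $C/h_j$.

Integration by parts shows that the average of $\psi_j$ over $B_X$ is within $C\epsilon\Delta_j\le\Delta_j/12$ of the midpoint. So $\bar\eta(X)$ is within $\Delta_j/6$ of it, and
$$P\big(\cos(2\pi q_j\bar\eta(X))\le-\tfrac12\big)\to1 .$$

Since $q_j\le\sqrt k$, expanding the binomial characteristic function gives, uniformly in $v\in[0,1]$,
$$E\cos\big(2\pi q_j\,\mathrm{Bin}(k,v)/k\big)=e^{-2\pi^2q_j^2v(1-v)/k}\cos(2\pi q_jv)+o(1).$$
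Therefore
$$\sum_r\bar H_r\cos(2\pi q_jr/k)\le-\tfrac12e^{-\pi^2/2}+o(1).$$
For $H_r=1/(k+1)$, the same sum equals $1/(k+1)$. So $\|e_B\|_1$ does not tend to zero. By Jensen's inequality and part 1 of Proposition 1,
$$E\|\rho-H\|_1\ge\|e_B\|_1-o(1),$$
and the count histogram is inconsistent. ∎
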